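# How Many Segments Can an Ethical Bandit Afford? Minimax Regret under Fine Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that wants to treat consumer segments fairly must first decide how finely to segment. We determine what this decision costs in the ethical bandit of Rombach, Li, and Liberali (2026), where one consumer arrives per period and her segment can be used only after a product is chosen. We assume a large number $K$ of equally sized segments, a fixed number (at least three) of products, and click rates in a known closed interval inside $(0,1)$. For a known horizon $T\ge K\log^5K$, minimax ethical regret has order $(K\log K)^{1/3}T^{2/3}$ under the egalitarian principle, $(K/\log K)^{1/3}T^{2/3}$ under the utilitarian principle, and $\sqrt{KT/\log K}$ under every power mean strictly between them except one. The exception is the proportional principle. Its regret has order $\sqrt T$ plus a one-time cost $Ke^{-\Theta(\sqrt{\log K})}$, which we identify up to a polylogarithmic factor. For the three named principles our bounds cover all horizons. They show that, at a fixed small tolerance, the utilitarian and proportional targets can be reached before most segments have sent a single visitor, whereas the egalitarian target needs order $K\log K$ arrivals.

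**Keywords:** Multiarmed Bandits; Algorithmic Fairness; Segmentation; Minimax Regret; Nash Social Welfare; Price of Fairness.

## 1 Introduction

A fairness objective protects only the groups it names. A platform that balances three age bands may still neglect the older readers of one region, and the natural response is to segment more finely. Crossing a few attributes soon produces thousands of segments. Because traffic does not grow when segments are split, each one is then observed less often.

Rombach, Li, and Liberali (2026), henceforth RLL, provide a model in which this tension can be studied. Their firm weights segments equally, scales each segment's click-through rate (CTR) by that of its favorite product, and uses segment labels for learning but not for the current allocation. In a robustness check on Yahoo data, RLL raise the number of segments from two to five. The click loss of egalitarian Thompson Sampling (TS) grows from 3.8% to 7.2%, while the utilitarian and proportional losses stay near 5%. Their theory holds the segmentation fixed and relies on learning every segment's CTRs. We ask how the unavoidable cost of learning grows with the number of segments, and whether a firm must learn each segment's preferences to reach its ethical target.

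Table 1 gives the answer to the first question.

**Table 1: Order of Minimax Ethical Regret**

| Principle | Power mean order | Regret |
|---|---|---|
| Utilitarian | $\rho=1$ | $(K/\log K)^{1/3}\,T^{2/3}$ |
| Proportional | $\rho=0$ | $\sqrt T+K\exp\big(-\sqrt{8\log(1/\theta)\log K}\big)$ |
| Other power means | $-\infty<\rho<1,\ \rho\ne0$ | $\sqrt{KT/\log K}$ |
| Egalitarian | $\rho=-\infty$ | $(K\log K)^{1/3}\,T^{2/3}$ |

*Notes: Segments have equal shares, $K$ is large, and $T\ge K\log^5K$. The number of products $A\ge3$ and the CTR range $[\ell,h]\subset(0,1)$ are fixed, and $\theta=(\sqrt h-\sqrt\ell)/(\sqrt h+\sqrt\ell)$. The second proportional term is tight up to a factor $\log^{5/2}K$. All other terms are tight up to constants.*

Under these assumptions, the paper contributes three results. First, it classifies the concave power means by their cost of segmentation. The proportional principle is the only one whose long run regret does not grow with $K$, and its total learning cost per segment tends to zero whenever $T=o(K^2)$.

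Second, it determines when fairness can be delivered. For a fixed small $\eta$, average regret $\eta$ takes $K^{1-\Theta(\eta)}$ arrivals under the utilitarian principle and $K^{1-\Theta(1/\log(1/\eta))}$ under the proportional principle. Both numbers are $o(K)$, so the answer to the second question is no for these two principles. The egalitarian principle takes order $K\log K/\eta^3$ arrivals.

Third, it separates the limits of the problem from those of TS. With $T=K/\log K$ arrivals, our proportional policy has vanishing average regret and its dynamic price of fairness approaches the static one. Over the same horizon, proportional TS with a common Beta prior still features products almost uniformly at random.

Section 2 discusses related research, Section 3 sets up the model, and Section 4 constructs the policies. Section 5 states the main results and Section 6 concludes. All proofs are in Web Appendix A.

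## 2 Literature Review

We draw on work on fair bandits, on estimation from sparse samples, and on costly exploration.

### 2.1 Welfare Objectives in Bandits

Hossain et al. (2021) introduced bandits that maximize the product of agents' utilities. In our notation, Jones et al. (2023) improved their regret bounds to $\widetilde O(\sqrt{KAT}+KA)$ and $\widetilde O(\sqrt{AT}+K^2A)$. Zhang et al. (2024) showed that regret in the geometric mean grows like $T^{(K-1)/K}$ when mean rewards can approach zero, which is why we bound CTRs from below. These papers observe every agent in every round, so one of their rounds supplies as many observations as $K$ of ours. Pardeshi et al. (2026) obtain regret $\widetilde O(K+\sqrt{KT})$ for general welfare functions in a different problem, in which a private resource is given to a chosen individual each period.

Scaling by the best attainable utility is familiar from the bargaining solution of Kalai and Smorodinsky (1975) and from relative utilitarianism (Dhillon and Mertens 1999). Manupriya et al. (2025) use it to define constraints in a bandit. RLL place it in the objective and bound regret by the largest estimation error in the utility matrix, a bound that is uninformative in the worst case until every segment has been seen. To our knowledge, the optimal dependence on $K$ was not known for any principle in their model.

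### 2.2 Estimation with Few Observations per Unit

Polynomial approximation for upper bounds and moment matching for lower bounds are due to Lepski et al. (1999) and Cai and Low (2011). They were developed for discrete data by Jiao et al. (2015), Wu and Yang (2016, 2019), and Han et al. (2018). Raskhodnikova et al. (2009) used the link between matched moments and the absence of repeated observations.

Closest to us, Tian et al. (2017) and Vinayak et al. (2019) estimate the distribution of the biases of $K$ coins from $N$ tosses each. The optimal error has order $1/N$ for $N\lesssim\log K$, and order $1/\sqrt{N\log K}$ in a range beyond that. Our Lemma 2 and the moment matching in Web Appendix A.7 adapt these methods, and the factors $K/\log K$ in Table 1 originate there. A bandit differs because the firm pays for its observations, and what it pays depends on the curvature of welfare.

### 2.3 Costly Exploration and Elimination

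Regret of order $T^{2/3}$ is typical when information comes only from a suboptimal action (Bartók et al. 2014). Our proportional policy follows the idea of eliminating policies with importance weighted data (Dudík et al. 2011), with confidence levels in the spirit of Audibert and Bubeck (2009). We combine it with U-statistics (Hoeffding 1948) computed from repeated arrivals. The egalitarian lower bound uses the standard second moment method for a hidden coordinate (Ingster and Suslina 2003).

## 3 Ethical Allocation with Many Segments

### 3.1 Sequential Allocation Setting

There are $K$ segments and $A$ products. Segment $k$ has an unknown CTR vector $p_k=(p_{k1},\dots,p_{kA})$, and $P$ is the matrix with these rows. In each period $t\le T$, the firm chooses an allocation $\psi_t$ in the simplex $\Delta_A$ and features a product $a_t\sim\psi_t$. It then observes the consumer's segment $k_t$ and a click $X_t\sim\text{Bernoulli}(p_{k_ta_t})$. The allocation may depend on all earlier observations and on private randomness, but not on $k_t$. This is the *information separation* of RLL.

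**Assumption 1 (Equal Shares).** *The labels $k_t$ are independent and uniform on $\{1,\dots,K\}$.*

**Assumption 2 (Bounded CTRs).** *The number of products $A\ge3$ is fixed, and $p_{ka}\in[\ell,h]$ for fixed $0<\ell<h<1$. The firm knows $K,T,\ell,h$.*

Assumption 1 holds, for example, when segments are quantile bins of a continuous attribute. We assume no similarity between the preferences of different segments.

### 3.2 Ethical Objectives and Minimax Regret

Let $M_k=\max_ap_{ka}$. Following RLL, segment utility and welfare are

$$U_k(\psi)=\frac{p_k\cdot\psi}{M_k},\qquad W_\rho(\psi)=\Big(\frac1K\sum_kU_k(\psi)^\rho\Big)^{1/\rho},\qquad \rho\in[-\infty,1].$$

The utilitarian welfare $W_1$ is the arithmetic mean, the proportional welfare $W_0$ is the geometric mean, and the egalitarian welfare $W_{-\infty}$ is the minimum. RLL state regret using the sum and the product in the first two cases. We use the means, which have the same maximizers and remain comparable as $K$ varies.

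**Definition 1 (Minimax Ethical Regret).**

$$\mathcal R^*_\rho(K,T)=\inf_{\text{policies}}\ \sup_{P\in[\ell,h]^{K\times A}}\mathbb E\sum_{t=1}^T\Big[\max_\psi W_\rho(\psi)-W_\rho(\psi_t)\Big].$$

Throughout, Assumptions 1 and 2 hold and $K\ge K_0$. The threshold $K_0$, the positive constants $c,C$, and the constants in $\lesssim,\gtrsim,\asymp$ depend only on $A,\ell,h,\rho$. We write

$$\bar p=\frac{\ell+h}2,\qquad w=\frac{h-\ell}2,\qquad\theta=\frac{\sqrt h-\sqrt\ell}{\sqrt h+\sqrt\ell}.$$

For finite $\rho$, let $f(u)=u^\rho/\rho$, with $f(u)=\log u$ when $\rho=0$, and define

$$L(\psi)=\frac1K\sum_k\omega_kf(p_k\cdot\psi),\qquad\omega_k=M_k^{-\rho}.\tag{1}$$

For $\rho=-\infty$, let $L=W_{-\infty}$. Fix a maximizer $\psi^*$ of $L$ and put $D(\psi)=L(\psi^*)-L(\psi)$, a convex function. For finite $\rho$, $L$ equals $f(W_\rho)$ up to an additive constant, and $W_\rho\in[\ell/h,1]$. Ethical regret is therefore within constant factors of $\sum_tD(\psi_t)$.

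## 4 Learning Welfare from Repeated Arrivals

Equation (1) is an average over segments, so it can be estimated accurately even when none of its terms can. The obstacle is bias, which averaging does not remove. A segment seen $m$ times yields unbiased estimates of polynomials of degree $m$ in its CTRs, and our policies are built from such estimates.

### 4.1 Estimation from Complete Segments

Given $r$ disjoint batches of $n$ arrivals and an integer $N\ge1$, call a segment *complete* if it arrives at least $N$ times in each batch. Let $S$ be the set of complete segments. By symmetry, $S$ is uniformly distributed given its size.

**Lemma 1 (Number of Complete Segments).**

1. *If $n=NB$ for an integer $1\le B\le K$, and $s=K(B/2K)^{rN}$, then $\Pr(|S|<s/2)\le4/s$.*
2. *If $n=2KN$, then $\Pr(|S|<K)\le rKe^{-N/4}$.*

The scale $M_k$ is a Lipschitz but nondifferentiable function of $p_k$. The next lemma handles quantities that involve it.

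**Lemma 2 (Debiasing a Lipschitz Function).** *Fix a Lipschitz function $g$ on $[\ell,h]^A$. For integers $m,b\ge1$, there is an estimator $\widehat g_k$, computed from $2mb$ responses of segment $k$ to each product, with*

$$|\mathbb E\widehat g_k-g(p_k)|\le\frac C{m\sqrt b},\qquad\mathbb E\big(\widehat g_k-g(p_k)\big)^2\le\frac{C^m}b .$$

*Here $C$ also depends on the Lipschitz constant.*

Lemma 2 requires showing every product. The smooth part of (1) can instead be learned while serving a good allocation. Serve one batch with $\bar\psi$, and consider any allocation $\psi$ with $\psi\le A\bar\psi$ coordinatewise. For the first $N$ observations $(a_j,X_j)$ of a complete segment $k$, put

$$Y_j=X_j\,\psi_{a_j}/\bar\psi_{a_j}.$$

These variables are independent with mean $p_k\cdot\psi$. Given a real polynomial $Q$ of degree at most $m\le N$, obtain $\widehat Q_k(\psi)$ by replacing each power $u^j$ in $Q(u)$ with $\binom Nj^{-1}e_j(Y_1,\dots,Y_N)$, where $e_j$ is the elementary symmetric polynomial. For fixed real weights $\alpha_k$, define

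$$\widehat G(\psi)=\frac1{|S|}\sum_{k\in S}\alpha_k\widehat Q_k(\psi),\qquad G(\psi)=\frac1K\sum_k\alpha_kQ(p_k\cdot\psi).\tag{2}$$

Averages over an empty set are zero.

**Lemma 3 (Uniform Estimation of Polynomial Welfare).** *Suppose $|Q|\lesssim1$ on $\Omega=\{u\in\mathbb C:\operatorname{dist}(u,[\ell,h])\le\ell/2\}$ and $K^{-1}\sum_k\alpha_k^2\le H$. Then*

$$\mathbb E\Big[\sup_{\psi\le A\bar\psi}|\widehat G(\psi)-G(\psi)|^2\ \Big|\ |S|=s\Big]\le\begin{cases}HC^m/s,&s\ge1,\\ CH/(KN),&s=K\text{ and }N\ge Cm.\end{cases}$$

### 4.2 Phased Elimination of Allocations

Let $\varepsilon_i=\theta^{2i}$, and let $I$ be the smallest $i\ge1$ with $\varepsilon_i\le T^{-1/2}$. The policy takes a constant $\kappa$ and batch lengths $n_i\ge\varepsilon_i^{-2}$, so the horizon ends by phase $I$. It starts from $\mathcal A_1=\Delta_A$, and phase $i$ has four steps.

1. For each product $a$, select an allocation in $\mathcal A_i$ with the largest weight on $a$. Let $\bar\psi$ be the average of these $A$ allocations, so that $\psi\le A\bar\psi$ for all $\psi\in\mathcal A_i$.
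2. Serve $\bar\psi$ for $J_i$ batches of $n_i$ arrivals, where $J_i$ is the smallest odd integer at least $16\log(\varepsilon_i/\varepsilon_I)$.
3. Compute an estimate of the form (2) from each batch, and let $\widetilde G$ be their pointwise median.
4. Keep $\mathcal A_{i+1}=\{\psi\in\mathcal A_i:\widetilde G(\psi)\ge\max_{\mathcal A_i}\widetilde G-(\kappa+2)\varepsilon_i\}$.

**Lemma 4 (Regret of Elimination).** *Suppose there are functions $G_i$ and a number $Z\ge0$, possibly unknown to the firm, such that:*

*(a) for every $\bar\psi$, a batch estimate in phase $i$ is within $\varepsilon_i$ of $G_i$ on all of $\{\psi\le A\bar\psi\}$ with probability at least $3/4$;*

*(b) $|G_i(\psi^*)-G_i(\psi)-D(\psi)|\le D(\psi)/2+\kappa\max\{\varepsilon_i,Z\}$ for all $\psi$.*

*Then*

$$\mathbb E\sum_tD(\psi_t)\lesssim\sqrt T+TZ+\sum_{i\le I}\varepsilon_i\min\{T,(I-i+1)n_i\}.$$

Condition (b) tolerates large errors at poor allocations. When welfare is curved, this lets an approximation error enter regret through its square.

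## 5 Theoretical Analyses

We first give the minimax regret under each principle and then turn to the timing of fairness.

### 5.1 Minimax Regret of Ethical Bandits

**Theorem 1 (Proportional Principle).** *For every $T\ge1$,*

$$\sqrt T+\max_{m\ge1}\theta^{2m}\min\{T,K^{1-1/m}\}\ \lesssim\ \mathcal R^*_0(K,T)\ \lesssim\ \sqrt T+\sum_{m\ge1}\theta^{2m}\min\{T,K^{1-1/m}\log^2K\},$$

*where $m$ ranges over integers. In particular, for $T\ge K$,*

$$\sqrt T+\Gamma_K\lesssim\mathcal R^*_0(K,T)\lesssim\sqrt T+\Gamma_K\log^{5/2}K,\qquad\Gamma_K=K\exp\Big(-\sqrt{8\log(1/\theta)\log K}\Big).$$

Web Appendix A.5 contains the proof. The bounds describe a staircase. Some segment first appears $m$ times after about $K^{1-1/m}$ arrivals, and a polynomial of degree $m$ approximates the logarithm with slope error of order $\theta^m$. Up to constant factors, the best attainable regret per period therefore falls geometrically as the horizon passes $K^{1/2},K^{2/3},K^{3/4}$, and so on. For $T\ge K^2$, regret has order $\sqrt T$, as with a single segment.

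When $\rho\ne0$, the weights $\omega_k$ matter. The firm must then measure how much segments like products that it may never want to feature.

**Theorem 2 (Utilitarian Principle).** *For every $T\ge1$,*

$$\mathcal R^*_1(K,T)\asymp\begin{cases}\dfrac{T\log(eK\log^2K/T)}{\log K},&T\le K\log^2K,\\[2mm](K/\log K)^{1/3}\,T^{2/3},&T\ge K\log^2K.\end{cases}$$

**Theorem 3 (Other Power Means).** *For fixed $\rho\in(-\infty,1)\setminus\{0\}$ and $T\ge K\log^5K$,*

$$\mathcal R^*_\rho(K,T)\asymp\sqrt{KT/\log K}.$$

The two theorems are proved in Web Appendices A.6 and A.7. After $n\ge K\log K$ exploratory periods, Lemma 2 gives averages involving the weights to accuracy $\sqrt{K/(n\log K)}$. The linear utilitarian objective pays this error in each remaining period, while a curved objective pays its square.

**Theorem 4 (Egalitarian Principle).** *For every $T\ge1$,*

$$\mathcal R^*_{-\infty}(K,T)\asymp\min\{T,(K\log K)^{1/3}\,T^{2/3}\}.$$

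See Web Appendix A.8. One segment can move the egalitarian target, so averaging does not help, and $\log K$ moves from the denominator to the numerator.

### 5.2 Timing of Fairness and Its Price

Let the *delivery time* $T_\rho(\eta)$ be the smallest $T\ge1$ with $\mathcal R^*_\rho(K,T)\le\eta T$.

**Corollary 1 (Delivery Time).** *For every sufficiently small $\eta>0$ and all $K$ sufficiently large given $\eta$,*

$$T_0(\eta)=K^{1-\Theta(1/\log(1/\eta))},\qquad T_1(\eta)=K^{1-\Theta(\eta)},\qquad T_{-\infty}(\eta)\asymp\frac{K\log K}{\eta^3}.$$

At the first two delivery times, only a vanishing fraction of segments has visited. Proportional TS cannot match this. That policy draws every CTR from its own Beta posterior and maximizes $W_0$ for the drawn matrix.

**Proposition 1 (Inertia of Proportional TS).** *Let all CTRs have the same fixed Beta prior, and let $\psi^u$ be the uniform allocation. If $K\to\infty$ and $T=o(K)$, proportional TS satisfies $\max_{t\le T}\mathbb E\|\psi_t-\psi^u\|_\infty\to0$ uniformly in $P$. Its worst case regret on these horizons is therefore of order $T$.*

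Finally, let $\mathcal C(\psi)=K^{-1}\sum_kp_k\cdot\psi$ denote expected clicks. Let $\psi^B_t$ be the allocation of *blind TS*, which ignores labels, with uniform priors. The static and dynamic prices of fairness of RLL are

$$\mathrm{PoF}=1-\frac{\mathcal C(\psi^*)}{\max_\psi\mathcal C(\psi)},\qquad\mathrm{PoF}(T)=1-\frac{\sum_t\mathcal C(\psi_t)}{\sum_t\mathcal C(\psi_t^B)}.$$

**Corollary 2 (Dynamic Price of Fairness).** *Let $\rho=0$, $K\to\infty$, and $\liminf\log T/\log K\ge1$, as for $T=\lceil K/\log K\rceil$. Under the policy attaining the upper bound of Theorem 1, uniformly in $P$,*

$$\frac1{TK}\sum_{t,k}\mathbb E\big(U_k(\psi_t)-U_k(\psi^*)\big)^2\to0,\qquad\mathbb E|\mathrm{PoF}(T)-\mathrm{PoF}|\to0.$$

Web Appendix A.9 proves these three statements.

## 6 Conclusion

The cost of fine segmentation depends sharply on the ethical principle. Under our assumptions, it is a one-time charge of $o(K)$ under proportional welfare. Under every other concave power mean, it multiplies long run regret by a power of $K$, up to logarithms.

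Two lessons follow for firms. The principle and the segmentation should be chosen together, since a fine partition that is cheap under one objective can be expensive under another. Also, the learning module should target the welfare function itself. Separate posteriors for each segment can leave the allocation unchanged long after the data suffice to improve it.

The analysis has limitations. The bounds are worst case and concern large $K$, so they do not explain the numerical results of RLL with two to five segments. The constants can grow exponentially in $A$ and deteriorate as $\ell\to0$. We have not addressed computation or tested the policies on data. Theorem 1 leaves a polylogarithmic gap, and Theorem 3 does not cover short horizons. Optimal rates under very unequal segment shares remain open.

## Web Appendix A: Proof of Theoretical Results

### A.1 Preliminaries and Proof of Lemma 1

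Let $E_m(g)$ be the error of best uniform approximation of $g$ by polynomials of degree at most $m$. We use four classical facts; see Timan (1963) for the first three and Wu and Yang (2016) for the last.

- **Jackson.** In any fixed dimension, a $\lambda$-Lipschitz function on the cube $[-1,1]\times\dots\times[-1,1]$ is uniformly within $C\lambda/m$ of a polynomial of degree at most $m$ in each variable.
- **Bernstein.** On $[-1,1]$, $E_m(|x|)\ge c/m$ for $m\ge1$.
- **Chebyshev.** On $[-1,1]$, $E_m(1/(a-x))=(a-\sqrt{a^2-1})^m/(a^2-1)$ for $a>1$ and $m\ge0$. After rescaling, $E_m(1/u)=w\theta^m/(\ell h)$ on $[\ell,h]$.
- **Duality.** For continuous $g$ on a compact interval, there are probability measures $\nu_\pm$ on it with equal moments through degree $m$ and $\int g\,d\nu_+-\int g\,d\nu_-=2E_m(g)$.

We also need two inequalities. Put $\|v\|_P^2=K^{-1}\sum_k(p_k\cdot v)^2$. For finite $\rho<1$, we have $\omega_kf''\le-c$ on $[\ell,h]$ and $\nabla L(\psi^*)\cdot(\psi-\psi^*)\le0$. Taylor's theorem gives

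$$D(\psi)\gtrsim\|\psi-\psi^*\|_P^2.\tag{3}$$

Next, for $\mathcal X\subset[0,A]^A$, let $\mathcal X^+$ be its open neighborhood in $\mathbb C^A$ of sup-norm radius $\ell/(4A)$. A random holomorphic function $F$ on $\mathcal X^+$ satisfies

$$\mathbb E\sup_{\mathcal X}|F|^2\lesssim\sup_{\mathcal X^+}\mathbb E|F|^2.\tag{4}$$

Indeed, the mean value inequality on polydiscs gives $\sup_{\mathcal X}|F|^2\lesssim\int_{\mathcal X^+}|F|^2$, and $\mathcal X^+$ has bounded volume.

*Proof of Lemma 1.* For item 1, split each batch into $N$ blocks of length $B$. A segment appears in a given block with probability $1-(1-1/K)^B\ge B/(2K)$, so $\mathbb E|S|\ge s$.

Within a batch, one segment's count is stochastically decreasing in another's. Since batches are independent, the events that two distinct segments are complete have nonpositive covariance. Thus $\operatorname{Var}|S|\le\mathbb E|S|$, and Chebyshev's inequality proves item 1.

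For item 2, each of the $rK$ counts is binomial with mean $2N$. By the Chernoff bound it falls below $N$ with probability at most $e^{-N/4}$. □

### A.2 Proof of Lemma 2

*Proof.* Drop the index $k$ and extend $g$ to $\mathbb R^A$ by projecting onto $[\ell,h]^A$. Let $\widehat p$ be the vector of sample means from the first $mb$ responses to each product. Put $\tau=\lambda/\sqrt b$ for a constant $\lambda\ge\sqrt A$ chosen below, and let $x=(p-\widehat p)/\tau$. Hoeffding's inequality gives $\Pr(\|x\|_\infty^2>z)\le2Ae^{-2\lambda^2mz}$, and hence

$$\mathbb Ee^{\lambda^2m\|x\|_\infty^2}\le1+2A.\tag{5}$$

Condition on $\widehat p$. By Jackson's theorem, the function $y\mapsto(g(\widehat p+\tau y)-g(\widehat p))/\tau$ is within $C/m$ on $[-1,1]^A$ of a polynomial $R$ of degree at most $m$ in each variable. Since $R$ is bounded on the cube, so are its $(m+1)^A$ Chebyshev coefficients. The absolute coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. The absolute coefficients of $R$ therefore sum to at most $C^m$, with $C$ independent of $\lambda$.

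Split the remaining responses to product $a$ into $m$ blocks of size $b$, with means $\bar X_{a1},\dots,\bar X_{am}$. Obtain $\widehat R$ by replacing $y_a^j$ in each monomial of $R$ with $\prod_{i\le j}(\bar X_{ai}-\widehat p_a)/\tau$, and set $\widehat g=g(\widehat p)+\tau\widehat R$. The factors are independent, with mean $x_a$ and second moment at most $1+x_a^2\le e^{x_a^2}$. Therefore

$$\mathbb E[\widehat R\mid\widehat p]=R(x),\qquad\mathbb E[(\widehat g-g(p))^2\mid\widehat p]\le\tau^2C_1^me^{Am\|x\|_\infty^2},$$

where $C_1\ge1$ does not depend on $\lambda$. Together with (5), this proves the second moment bound.

On $\{\|x\|_\infty\le1\}$ the conditional bias is at most $C\tau/m$. By the last display and (5), the complementary event contributes at most $\tau C_1^m(1+2A)e^{-(\lambda^2-A)m}$. This is $O(\tau/m)$ for a large enough constant $\lambda$. □

### A.3 Proof of Lemma 3

*Proof.* Regard the estimators as polynomials in the ratios $v_a=\psi_a/\bar\psi_a$, with $0/0=0$. These range over a set $\mathcal X\subset[0,A]^A$. By (4), it suffices to bound the mean squared error at each complex $v\in\mathcal X^+$.

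Condition on the labels and fix $k\in S$. The variables $Y_j=v_{a_j}X_j$ are i.i.d. and bounded by $A+1$. Their mean $u=\sum_a\bar\psi_av_ap_{ka}$ lies within $\ell/4$ of $[\ell,h]$. We have

$$\widehat Q_k=\sum_{j=0}^m\frac{Q^{(j)}(u)}{j!}\binom Nj^{-1}e_j(Y_1-u,\dots,Y_N-u),$$

because both sides are symmetric, are affine in each $Y_j$, and agree when all $Y_j$ are equal.

Products of the centered variables over distinct index sets are orthogonal. Cauchy's estimate gives $|Q^{(j)}(u)|/j!\lesssim(4/\ell)^j$, and $\binom Nj\ge(N/j)^j$. Hence $\mathbb E\widehat Q_k=Q(u)$ and, for a constant $C_2\ge1$,

$$\mathbb E|\widehat Q_k-Q(u)|^2\le V:=\sum_{j=1}^m(C_2j/N)^j.$$

Always $V\le(2C_2)^m$. If $N\ge2C_2m$, then $V\le(C_2/N)\sum_jj2^{1-j}\le4C_2/N$.

The $\widehat Q_k$ are independent given the labels, and $S$ is uniform given $|S|=s$. Estimation noise thus contributes at most $HV/s$ to the mean squared error. Sampling $S$ without replacement contributes $O(H/s)$, and nothing when $s=K$. □

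### A.4 Proof of Lemma 4

*Proof.* Call phase $i$ *good* if $\varepsilon_i\ge Z$ and $|\widetilde G-G_i|\le\varepsilon_i$ on $\mathcal A_i$. The second condition holds when a majority of the batches are accurate. By (a) and Hoeffding's inequality, it fails with probability at most $e^{-J_i/8}\le(\varepsilon_I/\varepsilon_i)^2$.

If phase $i$ is good and $\psi^*\in\mathcal A_i$, then (b) gives

$$\widetilde G(\psi^*)-\widetilde G(\psi)\ge D(\psi)/2-(\kappa+2)\varepsilon_i\qquad\text{for all }\psi\in\mathcal A_i.$$

So $\psi^*$ survives, and every survivor has $D(\psi)\le4(\kappa+2)\varepsilon_i$. By induction, if all phases before $i$ are good, then $D\lesssim\varepsilon_i$ on $\mathcal A_i$. Since $D$ is convex and the sets are nested, this bound holds for every allocation served from phase $i$ onward.

As $J_i\lesssim I-i+1$, the phases before the first bad one contribute the sum in the lemma. If the first bad phase is $i$, the remaining periods cost $O(T\varepsilon_i)$. When $\varepsilon_i<Z$, this is $O(TZ)$. Otherwise the median has failed, and the expected cost is at most of order

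$$\sum_{i\le I}T\varepsilon_i(\varepsilon_I/\varepsilon_i)^2\lesssim T\varepsilon_I\le\sqrt T.\qquad\square$$

### A.5 Proof of Theorem 1

*Upper bound.* Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$. Define a polynomial $Q_m$ of degree $m$ by $Q_m(\ell)=0$ and

$$Q_m'(u)=\frac1u\left(1-\frac{\mathsf T_m((\bar p-u)/w)}{\mathsf T_m(\bar p/w)}\right).$$

Since $\bar p/w=(\theta+\theta^{-1})/2$, the denominator equals $(\theta^m+\theta^{-m})/2$. Thus $|Q_m'(u)-1/u|\le2\theta^m/\ell$ on $[\ell,h]$.

The ratio of Chebyshev polynomials has modulus at most one on the filled ellipse $|u-\ell|+|u-h|\le\ell+h$, which contains $\Omega$. Hence $|Q_m'|\le4/\ell$ and $|Q_m|\lesssim1$ on $\Omega$.

Run phased elimination with $Q=Q_m$ and $\alpha_k=1$ in phase $m$, and let $G_m$ be the function $G$ in (2). By the slope bound and (3),

$$|G_m(\psi^*)-G_m(\psi)-D(\psi)|\le\frac{2\theta^m}\ell\|\psi-\psi^*\|_P\le\frac{D(\psi)}2+C\varepsilon_m.$$

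This is condition (b) with $Z=0$. To obtain (a), fix a large constant $\lambda$ and distinguish two cases.

*Case 1: $K\ge(2\lambda)^m$.* Take $N=m$ and $B=\lceil2\lambda K^{1-1/m}\rceil\le K$, and use $NB$ arrivals. In Lemma 1, $s\ge\lambda^m$. By Lemma 3 and Markov's inequality, the error exceeds $\varepsilon_m$ with probability at most $4\lambda^{-m}+2C^m\lambda^{-m}\theta^{-4m}$. This is below $1/4$ for large $\lambda$.

*Case 2: $K<(2\lambda)^m$.* Now $\log K\lesssim m$ and $K\lesssim K^{1-1/m}$. Take $N=\lceil\lambda'(m+\varepsilon_m^{-2}/K)\rceil$ and use $2KN$ arrivals. The failure probability is at most $Ke^{-N/4}+C/(KN\varepsilon_m^2)$, which is below $1/4$ for a large constant $\lambda'$.

In both cases a batch length $n_m\asymp\varepsilon_m^{-2}+mK^{1-1/m}$ suffices, with surplus arrivals ignored. Since $\sum_{m\le I}(I-m+1)/\varepsilon_m\lesssim1/\varepsilon_I\lesssim\sqrt T$, Lemma 4 gives

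$$\mathcal R_0^*\lesssim\sqrt T+\sum_m\theta^{2m}\min\{T,I^2K^{1-1/m}\}.$$

If $T\le K^3$, then $I\lesssim\log K$. Otherwise the sum is $O(K\log^2T)=O(\sqrt T)$.

*Lower bound.* Write $x=2\psi_1-1$, and let $x_t$ be its value in period $t$. Suppose the histories before $t$ under two priors, labeled $\pm$, are within total variation $1/2$. Then

$$\mathbb E_+(1-x_t)+\mathbb E_-(1+x_t)\ge1.\tag{6}$$

First give every segment the CTR $\bar p\pm\delta$ on product 1 and $\bar p\mp\delta$ on the others, with $\delta=c/\sqrt T$. The Kullback–Leibler divergence between the histories is $O(T\delta^2)$, so Pinsker's inequality yields (6). Since $D(\psi)\gtrsim\delta(1\mp x)$, we get $\mathcal R_0^*\gtrsim\sqrt T$. This also covers the term $m=1$.

Now fix $m\ge2$ and put $\gamma=w\theta^{m-2}/(\ell h)$. If $\gamma<8/(\ell\sqrt K)$, then $\theta^{2m}K\lesssim1$ and there is nothing more to prove. Otherwise, apply duality to $1/u$ on $[\ell,h]$ with degree $m-2$. Independently for each segment, draw a fair sign $\xi_k$ and then $u_k\sim\nu_{\xi_k}$. Thus $\mathbb E[\xi_ku_k^j]=0$ for $j\le m-2$, and $\mathbb E[\xi_k/u_k]=\gamma$. For $\delta\in(0,1]$, define two priors on $[\ell,h]^{K\times A}$ by

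$$p_{k1}=(1-\delta)u_k+\delta(\bar p\pm w\xi_k),\qquad p_{ka}=(1-\delta)u_k+\delta(\bar p\mp w\xi_k)\quad(a\ge2).$$

A polynomial in $p_k$ of degree at most $m-1$ has the same mean under both priors, because its terms that are odd in $\xi_k$ have degree at most $m-2$ in $u_k$.

The likelihood of a history is a factor free of $P$ times a product of polynomials, one in each $p_k$, whose degree is the number of arrivals from $k$. The two laws therefore agree on histories in which no segment arrives $m$ times. For $t\le K^{1-1/m}$, the other histories have probability at most $\binom tmK^{1-m}\le1/2$, so (6) holds.

Let $\widehat\gamma=K^{-1}\sum_k\xi_k/u_k$, so that $\mathbb E|\widehat\gamma-\gamma|\le1/(\ell\sqrt K)\le\gamma/8$. Expanding the logarithm around $u_k$ gives $L(\psi)=\text{const}\pm\delta w\widehat\gamma x+O(\delta^2)$. Hence

$$D(\psi)\ge\delta w\gamma(1\mp x)-2\delta w|\widehat\gamma-\gamma|-C\delta^2.$$

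By (6), $\mathbb E_+D(\psi_t)+\mathbb E_-D(\psi_t)\ge\delta w\gamma/2-2C\delta^2$. With $\delta=c\gamma$, this is of order $\theta^{2m}$. Summing over $t\le\min\{T,K^{1-1/m}\}$ proves the lower bound.

*Horizons $T\ge K$.* Put $\beta=\log(1/\theta)$ and $m_0=\sqrt{\log K/(2\beta)}$. The inequality of arithmetic and geometric means gives $\theta^{2m}K^{1-1/m}\le\Gamma_K$ for every $m$. At $m=\lceil m_0\rceil$, this term is at least $\theta^2\Gamma_K$. The terms with $m\ge2m_0$ sum to $O(K\theta^{4m_0})=O(\Gamma_K)$. The whole sum is thus $O(\Gamma_K\sqrt{\log K})$, and the last claim follows. □

### A.6 Upper Bounds in Theorems 2 and 3

Both policies begin with $A$ batches, one for each product, and apply Lemma 2 to the complete segments with $N=2mb$. Any policy is stopped if the horizon ends first. Fix $c_1\le1/(4A)$ so small that the factor $C^m$ of Lemma 2 is at most $K^{1/4}$ for $m\le c_1\log K$.

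The *full design* takes $m=\lfloor c_1\log K\rfloor$, batches of length $2KN$, and $b\ge b_0$, where the constant $b_0$ ensures $mb_0\ge4\log K$. It lasts $O(Kb\log K)$ periods. By Lemma 1, some segment is incomplete with probability at most $Ae^{-mb/4}\lesssim1/(m^2b)$.

*Theorem 2.* Let $g_a(p)=p_a/\max_{a'}p_{a'}$ and $F_a=K^{-1}\sum_kg_a(p_k)$, so that $W_1(\psi)=\sum_a\psi_aF_a$. Let $\widehat F_a$ average the estimates of Lemma 2 over $S$, and commit to a product maximizing $\widehat F_a$. Adding bias, noise, and the error from sampling $S$ gives

$$\mathbb E\big[|\widehat F_a-F_a|\ \big|\ |S|=s\big]\lesssim\frac1{m\sqrt b}+\frac{K^{1/8}}{\sqrt{bs}}+\frac{\mathbb I\{s<K\}}{\sqrt s}.\tag{7}$$

If $T\ge K\log^2K$, use the full design. Its regret is $O(Kb\log K+T/(\sqrt b\log K))$, and $b\asymp(T/(K\log^2K))^{2/3}$ gives the claim.

If $T\le K\log^2K$, put $\Lambda=\log(eK\log^2K/T)$. The claim is trivial when $\Lambda>c_1\log K$. Otherwise $T\ge\log^2K$, and we take

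$$m=\lfloor c_1\log K/\Lambda\rfloor,\qquad b=1,\qquad B=\lceil T/\log^2K\rceil\le K,$$

with batches of length $NB$. Since $B/(2K)\ge e^{-\Lambda}$, Lemma 1 applies with $s\ge Ke^{-2Am\Lambda}\ge\sqrt K$. Exploration lasts $O(T/\log K)$ periods. By (7), each later period costs $O(1/m+K^{-1/8})=O(\Lambda/\log K)$ in expectation. □

*Theorem 3.* Use the full design with $b\asymp\sqrt{T/(K\log^3K)}$, so that

$$Kb\log K\asymp T/(m^2b)\asymp\sqrt{KT/\log K}.\tag{8}$$

The event that a segment is incomplete costs no more than (8), so condition on its complement. Lemma 2 with $g(p)=(\max_ap_a)^{-\rho}$ gives independent estimates $\widehat\omega_k$ with bias $O(1/(m\sqrt b))$ and variance at most $K^{1/4}/b$. Let $Z$ be the smallest nonnegative number such that

$$\Big|\frac1K\sum_k(\widehat\omega_k-\omega_k)\big(f(p_k\cdot\psi)-f(p_k\cdot\psi^*)\big)\Big|^2\le Z\|\psi-\psi^*\|_P^2\quad\text{for all }\psi.$$

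We claim that $\mathbb EZ\lesssim1/(m^2b)$. The biases contribute this order because $f$ is Lipschitz on $[\ell,h]$. For the centered parts $\zeta_k=\widehat\omega_k-\mathbb E\widehat\omega_k$, write

$$f(p_k\cdot\psi)-f(p_k\cdot\psi^*)=\big(p_k\cdot(\psi-\psi^*)\big)\varphi_k(\psi),\qquad\varphi_k(\psi)=\int_0^1f'\big(p_k\cdot((1-z)\psi^*+z\psi)\big)dz.$$

Each $\varphi_k$ is holomorphic and bounded on $\Delta_A^+$. Let $\phi^1,\phi^2,\dots$ be a basis of the column space of $P$, orthonormal for the inner product $K^{-1}\sum_kx_ky_k$. It has at most $A$ elements. Expand $P(\psi-\psi^*)$ in this basis. By the Cauchy–Schwarz inequality and (4), the centered parts contribute at most of order

$$\sum_j\mathbb E\sup_\psi\Big|\frac1K\sum_k\zeta_k\phi_k^j\varphi_k(\psi)\Big|^2\lesssim\frac{K^{1/4}}{Kb}\lesssim\frac1{m^2b}.$$

This proves the claim.

Now condition on the estimated weights, and run phased elimination with $\alpha_k=\widehat\omega_k$ and $H=1+K^{-1}\sum_k\widehat\omega_k^2$. The Taylor series of $f$ at $\bar p$ converges geometrically on $|u-\bar p|\le\bar p-\ell/2$, a disc containing $\Omega$. In phase $i$, let $Q$ be a partial sum of degree $O(\log(H/\varepsilon_i))$ with $\sqrt H\,|Q-f|\le\varepsilon_i$ on $[\ell,h]$.

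The left side of (b) is at most $2\varepsilon_i+\sqrt Z\|\psi-\psi^*\|_P$, so (b) follows from (3). Lemmas 1 and 3 give (a) with

$$n_i=2KN\asymp H\varepsilon_i^{-2}+K\log(KH/\varepsilon_i).$$

Lemma 4 then bounds the conditional regret by a constant times

$$TZ+H\sqrt T+K\log(KH)\log T.$$

Since $\mathbb EH\lesssim K^{1/4}$, its expectation is $O(T/(m^2b)+K^{1/4}\sqrt T+K\log K\log T)$. For $T\ge K\log^5K$, each term is at most of order (8). □

### A.7 Lower Bounds in Theorems 2 and 3

**Lemma 5 (Two Priors).** *Let two priors, labeled $\pm$, share the same deterministic CTRs outside column 3. Let $\mathcal B\subset\Delta_A$ be measurable and $n,\eta>0$. Suppose that:*

1. *$D(\psi)\gtrsim\psi_3$ for all instances in their supports;*
2. *with probability at least $7/8$, $D\ge\eta$ on $\mathcal B$ under $+$, and likewise $D\ge\eta$ off $\mathcal B$ under $-$;*
3. *the two laws of $\lfloor n\rfloor$ label-click observations on product 3 are within total variation $1/4$.*

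*Then $\mathcal R_\rho^*\gtrsim\min\{n,T\eta\}$.*

*Proof.* By information separation, we may draw in advance an i.i.d. list of label-click pairs for each product, and read the next entry whenever that product is shown. Let $\mathcal E$ be the event that product 3 is shown at most $n$ times. If $\Pr_-(\mathcal E)<7/8$, item 1 gives regret of order at least $n$.

Otherwise, let $\mathcal F\subset\mathcal E$ be the event that, in addition, $\psi_t\in\mathcal B$ in at least half of the periods. This event depends on the third list only through its first $\lfloor n\rfloor$ entries. Item 3 gives

$$\Pr\nolimits_+(\mathcal F)+\Pr\nolimits_-(\mathcal E\setminus\mathcal F)\ge\Pr\nolimits_-(\mathcal E)-1/4\ge5/8.$$

One term is at least $5/16$. Under that prior, item 2 gives $\sum_tD(\psi_t)\ge T\eta/2$ with probability at least $3/16$. □

*The instances.* Let $d=w/2$, $K'=\lfloor K/2\rfloor$, and $\sigma^2=\bar p(1-\bar p)$. Take $K'$ segments of each of two types,

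$$\text{type I: }(\bar p,\ \bar p-d,\ z_k,\ \ell,\dots,\ell),\qquad\text{type II: }(\bar p-d',\ \bar p,\ \ell,\ \ell,\dots,\ell).\tag{9}$$

Here $d'\in[d/2,3d/2]$ and $|z_k-\bar p|\le\delta\le\delta_0$, for a small constant $\delta_0\le d/4$. If $K$ is odd, the remaining segment has all CTRs equal to $\bar p$.

Fix a finite $\rho\ne0$. Replacing product 3 with product 1 raises a type II CTR by at least $d/2$ and lowers a type I CTR by at most $\delta$. Replacing any later product with product 1 harms nobody. Since $\omega_kf'\asymp1$, for small $\delta_0$ and $x=1-\psi_2$ we obtain

$$D(\psi)\gtrsim\psi_3+\max_{[0,1]}\Phi_y-\Phi_y(x),\qquad\Phi_y(x)=yf(\bar p-d+dx)+f(\bar p-d'x),\tag{10}$$

where $y$ is the average of $g(z_k)=\max\{1,z_k/\bar p\}^{-\rho}$ over type I segments.

*The priors.* Fix an integer $1\le m\le5\log K$. For $v\in[-1,1]$,

$$g(\bar p+\delta v)=1-(\rho\delta/\bar p)\max\{v,0\}+r(v),$$

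where $r$ has Lipschitz constant $O(\delta^2)$. For small $\delta_0$, the theorems of Bernstein and Jackson give $E_m(g)\gtrsim\delta/m$ on $[\bar p-\delta,\bar p+\delta]$.

Draw the $z_k$ independently from $\nu_+$ or from $\nu_-$, as given by duality. Then $\mathbb E_\pm y=y_0\pm2\gamma$, where $\gamma\gtrsim\delta/m$ and $|y_0-1|\lesssim\delta$. Chebyshev's inequality gives $\Pr_\pm(|y-\mathbb E_\pm y|>\gamma)\lesssim m^2/K$, which is below $1/8$ for large $K$.

Choose $d'$ to solve

$$d'f'(\bar p-d'/2)=y_0\,d\,f'(\bar p-d/2).$$

The left side is continuous and strictly increasing in $d'$, so for small $\delta_0$ a solution exists in $[d/2,3d/2]$. Then $\Phi_y'(1/2)=(y-y_0)\,d\,f'(\bar p-d/2)$.

The function $\Phi_y$ is linear when $\rho=1$, and otherwise concave with bounded second derivative. Put $q=1$ in the first case and $q=2$ in the second. If $y\ge y_0+\gamma$, every $x\le1/2$ falls short of the maximum by at least $c\gamma^q$. If $y\le y_0-\gamma$, the same holds for every $x>1/2$. By (10), items 1 and 2 of Lemma 5 hold with $\mathcal B=\{x\le1/2\}$ and $\eta\asymp(\delta/m)^q$.

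*Indistinguishability.* Condition on the labels of $\lfloor n\rfloor$ observations on product 3, and suppose a type I segment has $N_k$ of them. Relative to $\text{Bernoulli}(\bar p)$ responses, its likelihood ratio is $\prod_i(1+(z_k-\bar p)\chi_i/\sigma)$, where $\chi_i=(X_i-\bar p)/\sigma$. Products of distinct $\chi_i$ are orthonormal, and moments match through degree $m$. The two mixtures for this segment are therefore within total variation

$$\Big(\sum_{j>m}\binom{N_k}j(\delta/\sigma)^{2j}\Big)^{1/2}.$$

Sum over segments, and use Jensen's inequality with $\mathbb E\binom{N_k}j\le(n/K)^j/j!$. The overall distance is at most

$$K\Big(\sum_{j>m}(e\mu/m)^j\Big)^{1/2},\qquad\mu=\frac{n\delta^2}{K\sigma^2}.$$

This is at most $1/4$ when $e\mu/m=K^{-2/m}/32$. Lemma 5 now yields

$$\mathcal R_\rho^*\gtrsim\min\big\{mK^{1-2/m}/\delta^2,\ T(\delta/m)^q\big\}.\tag{11}$$

*Choice of parameters.* For $T\ge K\log^{q+1}K$, take $m=\lceil\log K\rceil$ and $\delta=\delta_0(K\log^{q+1}K/T)^{1/(q+2)}$. Both terms in (11) then have order $(K/\log K)^{q/(q+2)}T^{2/(q+2)}$. This proves the lower bound in Theorem 3 and in the second case of Theorem 2.

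For $q=1$ and $T\le K\log^2K$, let $\Lambda=\log(eK\log^2K/T)\in[1,2\log K]$. Take $\delta=\delta_0$ and $m=\lceil4\log K/\Lambda\rceil$. The second term in (11) has order $T\Lambda/\log K$. The first is at least of order

$$\frac{K\log K}\Lambda e^{-\Lambda/2}=\frac{Te^{\Lambda/2-1}}{\Lambda\log K}\gtrsim\frac{T\Lambda}{\log K}.\qquad\square$$

### A.8 Proof of Theorem 4

*Upper bound.* Regret is at most $T$, so assume $T\ge K\log K$. Let $N=\lceil8(T/K)^{2/3}\log^{1/3}K\rceil$ and show each product for $2KN$ periods. By Lemma 1, all segments are complete except with probability $Ae^{-N/8}\lesssim N^{-1/2}$.

Estimate each CTR from its first $N$ responses, clip the estimates to $[\ell,h]$, and commit to an optimal allocation for the resulting matrix $\widehat P$. Hoeffding's inequality gives $\mathbb E\|\widehat P-P\|_\infty\lesssim\sqrt{\log K/N}$, and each utility is estimated within $2\|\widehat P-P\|_\infty/\ell$. Regret is thus $O(KN+T\sqrt{\log K/N})$, as required.

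*Lower bound.* Use (9) with $d'=d$. Under $-$, all $z_k$ equal $\bar p$, and we set $y=1$. Under $+$, one uniformly chosen type I segment has $z_k=\bar p+\delta$ instead, and we set $y=\bar p/(\bar p+\delta)$.

Put $x=1-\psi_2+\psi_3/2$. Under $\psi$, type I CTRs are at most $\bar p-d+dx-d\psi_3/4$, and type II CTRs are at most $\bar p-dx-d\psi_3/2$. Hence

$$\bar p\,W_{-\infty}(\psi)\le\min\{y(\bar p-d+dx),\ \bar p-dx\}-c\psi_3,$$

with equality for allocations supported on products 1 and 2. Under the two priors, the two lines cross at

$$x_-=\frac12,\qquad x_+=\frac12+\frac{\delta(2\bar p-d)}{2d(2\bar p+\delta)}<1.$$

Therefore $D(\psi)\gtrsim\psi_3+|x-x_\pm|$. Items 1 and 2 of Lemma 5 hold with $\mathcal B=\{x\le(x_-+x_+)/2\}$ and $\eta\asymp\delta$.

Take $n=\sigma^2K\log K/(2\delta^2)$. Let $\mathsf L_k$ be the likelihood ratio of $\lfloor n\rfloor$ observations on product 3 when segment $k$ is the chosen one. Then $\mathbb E_-[\mathsf L_k\mathsf L_{k'}]=1$ for $k\ne k'$, and

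$$\mathbb E_-\mathsf L_k^2=\big(1+\delta^2/(K\sigma^2)\big)^{\lfloor n\rfloor}\le\sqrt K.$$

The $\chi^2$ divergence of the mixture is at most $\sqrt K/K'\le1/4$, which implies item 3. So $\mathcal R^*_{-\infty}\gtrsim\min\{K\log K/\delta^2,T\delta\}$. Choosing $\delta=\delta_0\min\{1,(K\log K/T)^{1/3}\}$ completes the proof. □

### A.9 Proofs of Corollary 1, Proposition 1, and Corollary 2

*Corollary 1.* Fix $m\ge2$. By Theorem 1, $\mathcal R_0^*/T\ge c\theta^{2m}$ for all $T\le K^{1-1/m}$. At $T=\lceil K^{1-1/m}\rceil$, the terms of the upper bound with index below $m$ are $o(T)$, so $\mathcal R_0^*/T\le C\theta^{2m}+o(1)$. Suitable integers $m$ of order $\log(1/\eta)$ give the two bounds on $T_0(\eta)$.

Fix $\gamma\in(0,1)$. By Theorem 2, $\mathcal R_1^*/T\ge c\gamma$ for all $T\le K^{1-\gamma}$, and $\mathcal R_1^*/T\le C\gamma+o(1)$ at $T=\lceil K^{1-\gamma}\rceil$. Suitable values $\gamma\asymp\eta$ give the bounds on $T_1(\eta)$. The egalitarian claim is immediate from Theorem 4. □

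*Proposition 1.* Given posterior draws $\widetilde p_k$, the policy maximizes the concave function

$$\widetilde L(\psi)=\frac1K\sum_k\log\frac{\widetilde p_k\cdot\psi}{\widetilde p_k\cdot\psi^u}.$$

Fix $0<\eta\le1/(2A)$. On $\{\psi\in\Delta_A:\|\psi-\psi^u\|_\infty\le\eta\}$ the ratios lie in $[1/2,3/2]$, so the summands are uniformly bounded and Lipschitz.

At most $T$ segments have been seen. Replacing their rows with fresh prior draws changes $\widetilde L$ on this set by $O(T/K)$. It leaves an average of $K$ i.i.d. functions whose law depends on neither $P$ nor $t$. Their mean is symmetric and strictly concave, and hence negative on the compact sphere $\|\psi-\psi^u\|_\infty=\eta$.

By the uniform law of large numbers, $\widetilde L<0=\widetilde L(\psi^u)$ on that sphere with probability tending to one. Concavity then places every maximizer inside it. The regret claim follows by taking $p_k=(h,\ell,\dots,\ell)$ for all $k$. □

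*Corollary 2.* For each fixed $m$, $K^{1-1/m}\log^2K=o(T)$. Dominated convergence in the upper bound of Theorem 1 gives $T^{-1}\sum_t\mathbb ED(\psi_t)\to0$ uniformly in $P$. The first claim follows from (3) and $M_k\ge\ell$.

Also $|\mathcal C(\psi)-\mathcal C(\psi^*)|\le\|\psi-\psi^*\|_P$, so $T^{-1}\sum_t\mathcal C(\psi_t)-\mathcal C(\psi^*)\to0$ in $L^1$. Blind TS faces an ordinary Bernoulli bandit, where its expected regret is $O(\sqrt{AT\log T})$ uniformly over the means (Agrawal and Goyal 2013). Thus $T^{-1}\sum_t\mathcal C(\psi_t^B)-\max_\psi\mathcal C(\psi)\to0$ in $L^1$. All these quantities lie in $[\ell,h]$, so the difference of the two ratios also tends to zero in $L^1$. □
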